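# Near-Optimality of Gaussian Measurements for I.I.D. and Isotropic Block Signals under Quadratically Decreasing SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two designs of a real linear sensing system whose energy is fixed and whose noise variance is proportional to the sampling rate. The first uses a large i.i.d. Gaussian matrix and optimises only the number of measurements. The second optimises the entire matrix. Both use the minimum mean squared error estimator. For zero-mean i.i.d. signals with finite fourth moment, we prove that multiplying the energy of the first design by any $\Gamma>1$ brings its error within a constant factor of that of the second. The factor depends on neither the signal distribution nor the noise level, and it tends to one as $\Gamma$ grows. No such factor exists for $\Gamma\le1$. The same holds for signals made of i.i.d. isotropic blocks of a fixed length. If the factor must also be independent of the block length, the critical value of $\Gamma$ becomes $2.272\ldots$, or $3.56$ dB. No random matrix with exchangeable columns has a smaller critical value.

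**Index Terms.** Compressed sensing, measurement matrix design, minimum mean squared error, mutual information, sampling rate.

## I. Introduction

Compressed sensing recovers a structured signal from linear measurements, and most of its theory concerns random matrices. A designer who knows the signal statistics and has limited energy faces two questions. How many measurements should be taken? Would a matrix tailored to the signal do much better than a random one?

Lu, Dai and Eldar [1] studied the first question when sampling noise dominates, so that the SNR per measurement decreases quadratically with the number of measurements. For Gaussian matrices, approximate message passing (AMP) [2] and three signal distributions, they showed that the mean squared error (MSE) is minimised by at most two measurements per signal entry.

In this paper, we address the second question in the same model. The signal consists of i.i.d. blocks of length $B$, with zero mean and finite fourth moment. The blocks satisfy an isotropy condition which is automatic when $B=1$. Matrices are real and non-adaptive, and recovery uses the minimum mean squared error (MMSE) estimator. Let $\mathrm{Err}^*(\sigma_0^2)$ be the optimal MSE over all matrices at noise base level $\sigma_0^2$. Let $\mathrm{Err}^\dagger(\sigma_0^2)$ be the asymptotic MSE of a Gaussian matrix with an optimised number of rows. We ask for which energy margins $\Gamma$ there is a constant $C$ such that
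$$
\mathrm{Err}^\dagger(\sigma_0^2/\Gamma)\le C\,\mathrm{Err}^*(\sigma_0^2)\tag{1}
$$
for all such signals and all noise levels.

For fixed $B$, and in particular for i.i.d. signals, a constant exists if and only if $\Gamma>1$ (Theorem 5). A constant independent of $B$ exists above the margin $\Gamma^\dagger=2.272\ldots$ and not below it (Theorem 6). The failure below $\Gamma^\dagger$ is shared by every matrix with exchangeable columns. Above $\Gamma^\dagger$ the constant is explicit: $C=3.02$ suffices at $10$ dB and $C=1.37$ at $20$ dB. Since $\mathrm{Err}^\dagger$ is governed by a one-dimensional potential, these results locate the optimum over all matrices up to universal constants.

The comparison of optimal and random linear encoders was formulated by Wu and Verdú [3]. They computed both distortions for Gaussian signals and showed that the two noise sensitivity thresholds agree for discrete-continuous mixtures. Candès and Davenport [4] showed that matrix design cannot substantially improve the minimax error for sparse vectors. Converse bounds based on rate distortion theory appear in [5]. The closest general result is due to Jalal et al. [6]. For any bounded prior, they match a matrix that recovers the signal to the noise level by a Gaussian matrix, using more rows by a factor logarithmic in the SNR. Their class of priors is broader in its dependence structure, whereas (1) has no logarithmic loss, applies at every error level and has a sharp margin. A noiseless analogue for sections of convex bodies is given in [7].

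Our main tools are two converse bounds, valid for every matrix, which take nearly the same form as the replica potential of a Gaussian matrix [8]–[10].

Section II describes the model. Section III relates mutual information to the MSE. Sections IV and V treat fixed and unrestricted block lengths. Section VI discusses the number of measurements and extends the bound of [1]. Conclusions follow in Section VII.

## II. System Model

### A. Signal Model

A *source* is a non-constant random vector $X\in\mathbb R^B$ with zero mean and finite fourth moment. We require it to be *isotropic*: its law is invariant under a group of orthogonal matrices whose only invariant subspaces are $\{0\}$ and $\mathbb R^B$. The signal $\boldsymbol x\in\mathbb R^n$ consists of $n/B$ independent copies of $X$.

Every scalar distribution is isotropic, by the trivial group. Other examples are circularly symmetric complex variables viewed in $\mathbb R^2$, group-sparse Gaussian blocks, and random low-rank matrices invariant under left and right orthogonal transformations.

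A symmetric matrix that commutes with the group has invariant eigenspaces, so it is a multiple of the identity. In particular, $\mathbb E[XX^T]=\sigma_x^2\boldsymbol I$.

### B. Quadratically Decreasing SNR Model

For $\delta,\lambda>0$, a *$(\delta,\lambda)$-system* is
$$
\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol w,\qquad \boldsymbol w\sim\mathcal N(\boldsymbol 0,\sigma_w^2\boldsymbol I),\qquad \sigma_w^2=\frac1{\delta\lambda},
$$
where $\boldsymbol A$ has $m\le\delta n$ rows and $\mathbb E\|\boldsymbol A\|_F^2\le n$. The last condition is the energy budget $\mathbb E\|\boldsymbol{Ax}\|^2\le n\sigma_x^2$. The matrix may be deterministic or random. It is independent of $(\boldsymbol x,\boldsymbol w)$ and known to the decoder. The MSE of the system is
$$
E=\frac1n\mathbb E\big\|\boldsymbol x-\mathbb E[\boldsymbol x\mid\boldsymbol y,\boldsymbol A]\big\|^2>0 .
$$
Following [1], the system has *noise base level* $\sigma_0^2$ if $\sigma_w^2=\delta\sigma_0^2$, that is, if
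$$
\delta^2\lambda=1/\sigma_0^2 .
$$
Multiplying the energy by $\Gamma$ is equivalent to dividing $\sigma_0^2$ by $\Gamma$.

We write $\boldsymbol G=\boldsymbol A^T\boldsymbol A/\sigma_w^2$ and use natural logarithms. Since $\boldsymbol G$ has rank at most $\delta n$ and $\mathbb E\operatorname{tr}\boldsymbol G\le n\delta\lambda$, Jensen's inequality gives
$$
\mathbb E\log\det(\boldsymbol I+\beta\boldsymbol G)\le n\delta\log(1+\beta\lambda),\qquad\beta\ge0.\tag{2}
$$

Let $\rho=1.5936\ldots$ be the positive root of $\rho=2(1-e^{-\rho})$, and let $z_0=e^\rho-1$. The function $\log(1+z)/\sqrt z$ increases on $(0,z_0]$ and decreases afterwards. Thus
$$
\log(1+z)\le\kappa\sqrt z,\qquad\kappa=\rho/\sqrt{z_0}=0.8047\ldots\tag{3}
$$

### C. Two Design Problems

Let $\mathrm{Err}^*(\sigma_0^2)$ be the infimum of $E$ over all $n$ and all systems with base level $\sigma_0^2$.

The *Gaussian* $(\delta,\lambda)$-system has $\lfloor\delta n\rfloor$ rows with i.i.d. $\mathcal N(0,1/(\delta n))$ entries. Its asymptotic MSE is $\limsup_{n\to\infty}E$. Let $\mathrm{Err}^\dagger(\sigma_0^2)$ be the infimum of this quantity over $\delta$ at base level $\sigma_0^2$.

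Denote by $C_B(\Gamma)$ the smallest constant, possibly infinite, for which (1) holds for all sources of block length $B$ and all $\sigma_0>0$. It is non-increasing in $\Gamma$.

Some loss occurs even for Gaussian signals. As $\sigma_0\to0$, the identity matrix has MSE asymptotic to $\sigma_0^2$. A Gaussian matrix with $\delta>1$ has MSE asymptotic to $\delta^2\sigma_0^2/(\delta-1)\ge4\sigma_0^2$.

## III. Mutual Information and MSE

### A. Background

We use the following facts [11]–[13]. For a random vector $\boldsymbol x$ with finite fourth moment and standard Gaussian noise $\boldsymbol w'$, the function
$$
J(\boldsymbol G)=2I(\boldsymbol x;\boldsymbol G^{1/2}\boldsymbol x+\boldsymbol w')
$$
is continuous and concave on positive semidefinite matrices. Its gradient is $\mathbb E\boldsymbol\Sigma$, where $\boldsymbol\Sigma$ is the posterior covariance. Along $\boldsymbol G=s\boldsymbol I$, its second derivative is $-\mathbb E\|\boldsymbol\Sigma\|_F^2$.

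For $W\sim\mathcal N(\boldsymbol 0,\boldsymbol I_B)$, define
$$
f(s)=\frac2BI(X;\sqrt sX+W),\qquad \mathrm{mmse}(s)=f'(s).
$$
By isotropy, the error covariance of this channel is $\mathrm{mmse}(s)\boldsymbol I$. As in [14], we work with the Legendre transform
$$
\Lambda(v)=\sup_{s\ge0}\,[f(s)-sv],\qquad v\ge0 .
$$
It is non-negative, lower semicontinuous, finite for $v>0$, and zero for $v\ge\sigma_x^2$. For $s>0$, we have $\Lambda(v)=f(s)-sv$ if and only if $v=\mathrm{mmse}(s)$.

### B. Gaussian Matrices

**Proposition 1.** *For any source, every limit point of the MSE of the Gaussian $(\delta,\lambda)$-system lies between the smallest and the largest minimiser of*
$$
\Psi(v)=\Lambda(v)+\delta\log(1+\lambda v),\qquad v\ge0.
$$

This is the replica formula, established for scalar priors under various assumptions in [8]–[10]. We need it for blocks and for any number of stationary points. The Appendix gives a proof that adapts the methods of [8] and [10].

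Let $v$ be the largest minimiser for a Gaussian $(\delta',\lambda')$-system. The asymptotic MSE is at most $v$, and comparing the potential at $v$ and at any $E>0$ gives
$$
\delta'\log\frac{1+\lambda'v}{1+\lambda'E}\le\Lambda(E)-\Lambda(v).\tag{4}
$$
We next bound the right-hand side when $E$ is the MSE of an arbitrary system.

### C. Arbitrary Matrices

Let $\chi(z)=z$ for $0\le z\le1$, and $\chi(z)=1+\log z$ for $z\ge1$.

**Lemma 2.** *For any source, any $(\delta,\lambda)$-system with MSE $E$, and any $v>0$,*
$$
\Lambda(E)\le\frac2nI(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)\le\Lambda(v)+\delta\chi(\lambda v).\tag{5}
$$

*Proof.* Let $\boldsymbol u=\sqrt s\,\boldsymbol x+\boldsymbol w'$ have independent noise. Then
$$
nf(s)\le2I(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)+2I(\boldsymbol x;\boldsymbol u\mid\boldsymbol y,\boldsymbol A)\le2I(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)+nsE .
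$$
Optimising over $s$ gives the first inequality.

For the second, fix $\boldsymbol A$. The gradient of $J$ at $s\boldsymbol I$ is a multiple of the identity. The tangent bound at $s=\operatorname{tr}(t\boldsymbol G)/n$ therefore gives
$$
J(t\boldsymbol G)\le nf(t\operatorname{tr}\boldsymbol G/n)\le n\Lambda(v)+tv\operatorname{tr}\boldsymbol G .
$$
The derivative of $J(t\boldsymbol G)$ in $t$ is the total MMSE of the $m$-dimensional vector $\boldsymbol{Ax}/\sigma_w$ at SNR $t$, which is at most $m/t$. Hence $J(\boldsymbol G)\le J(t\boldsymbol G)+m\log(1/t)$ for $0<t\le1$. Averaging over $\boldsymbol A$ yields
$$
\frac2nI(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)\le\Lambda(v)+\delta\,[t\lambda v+\log(1/t)].
$$
Take $t=\min\{1,1/(\lambda v)\}$. ∎

Choosing $v=\mathrm{mmse}(s)$ in (5) and using $\Lambda(E)\ge f(s)-sE$, we obtain
$$
s\,(\mathrm{mmse}(s)-E)\le\delta\chi(\lambda\,\mathrm{mmse}(s)),\qquad s>0.\tag{6}
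$$

## IV. Analysis for Fixed Block Length

The upper bound in (5) differs from the Gaussian potential only in having $\chi(z)$ in place of $\log(1+z)$. For fixed $B$, this difference can be almost removed at the cost of a term proportional to $E$.

### A. A Refined Converse

Let $P$ be the law of $X$, and define
$$
N_s(x)=\int e^{-s\|x-x'\|^2/2}P(dx'),\qquad\tilde f(s)=-\frac2B\mathbb E\log N_s(X).
$$

**Lemma 3.** *For every $B$, $\varepsilon>0$ and $K>1$, there is $c_0=c_0(B,\varepsilon,K)$ such that every source of block length $B$ satisfies*
$$
\tilde f(s)-f(s)\le s\,[\varepsilon\,\mathrm{mmse}(s)+c_0\,\mathrm{mmse}(Ks)],\qquad s>0.
$$

*Proof.* By rescaling $X$, assume $s=1$. Let $U=X+W$ and
$$
\psi(u)=\log\int e^{u^Tx'-\|x'\|^2/2}P(dx').
$$
This function is convex and grows at most quadratically. Its gradient and Hessian are the posterior mean and covariance given $U=u$. Put $h(\tau)=\mathbb E\psi(X+\tau W)$. Then
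$$
Bf(1)=\mathbb E\|X\|^2-2h(1),\qquad B\tilde f(1)=\mathbb E\|X\|^2-2h(0).
$$
Convexity of $h$ and the heat equation give
$$
B(\tilde f(1)-f(1))\le4\,[h(1)-h(1/2)]=2\int_{1/4}^1g(t)\,dt,\tag{7}
$$
where $g(t)=\mathbb E\operatorname{tr}\nabla^2\psi(X+\sqrt tW)$.

The density of $\sqrt tW$ relative to that of $W$ is $q_t(w)=t^{-B/2}e^{-(1/t-1)\|w\|^2/2}$. It is at most $2^B$ for $t\in[1/4,1]$. Therefore
$$
g(t)\le2^BB\,\mathrm{mmse}(1).\tag{8}
$$

For a second bound, let $k_t(w)=wq_t(w)/t$. Gaussian integration by parts gives $g(t)=\mathbb E[\nabla\psi(U)^Tk_t(W)]$, while $\mathbb E[X^Tk_t(W)]=0$. Let $X'$ be a conditionally independent copy of $X$ given $U$. Since $X$ and $X'$ are exchangeable given $U$,
$$
g(t)=\tfrac12\mathbb E\big[(X'-X)^T\big(k_t(U-X)-k_t(U-X')\big)\big].
$$
Fix a small $a>0$. For $t\in[1/4,1-a]$, the maps $k_t$ are uniformly bounded and Lipschitz. With $R=\|X'-X\|$, we have $\mathbb ER^2=2B\,\mathrm{mmse}(1)$. Hence, for any $T>0$,
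$$
g(t)\le c_{a,B}\,\mathbb E\min\{R^2,R\}\le c_{a,B}\Big(\frac{2B}T\mathrm{mmse}(1)+\mathbb E[R^2\mathbf 1_{R\le T}]\Big).\tag{9}
$$

An observation at SNR $K$ is equivalent to $U$ together with an independent observation at SNR $K-1$. Reveal also the unordered pair $\{X,X'\}$. Given $U$ and this pair, $X$ is uniform on the pair. Let $\mathrm{mmse}_\pm$ be the MMSE function of a uniform sign, which is positive and decreasing. Then
$$
B\,\mathrm{mmse}(K)\ge\tfrac14\,\mathrm{mmse}_\pm(KT^2/4)\,\mathbb E[R^2\mathbf 1_{R\le T}].\tag{10}
$$
In (7), use (8) on $[1-a,1]$ and (9)–(10) on the remaining interval. Choose $a$ small and then $T$ large. ∎

**Lemma 4.** *For every $B$ and $r>1$, there is $c_1=c_1(B,r)$ with the following property. For any source of block length $B$, any $(\delta,\lambda)$-system with MSE $E$, and any $v>0$,*
$$
\Lambda(E)-\Lambda(v)\le\delta\,[r\log(1+\lambda v)+c_1\lambda E].
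$$

*Proof.* The ratio $\chi(z)/\log(1+z)$ tends to one at zero and at infinity. Choose $Z>1$ such that it is at most $r$ outside $[1/Z,Z]$, and require $c_1\ge\chi(Z)$. By Lemma 2, it remains to treat $\lambda v\in[1/Z,Z]$ and $\lambda E\le1$.

Set $s=\delta\lambda/(1+\lambda v)$. Given $X$, draw $\tilde X$ with density $e^{-s\|X-x'\|^2/2}/N_s(X)$ relative to $P$. Let $D=\mathbb E\|X-\tilde X\|^2/B$. Bounding mutual information by the average divergence from $P$ gives
$$
\frac2BI(X;\tilde X)\le\tilde f(s)-sD .
$$
Apply this construction independently to each block to obtain $\tilde{\boldsymbol x}$. The law of $(X,\tilde X)$ is invariant under the group, so $\operatorname{Cov}(\boldsymbol x-\tilde{\boldsymbol x})\preceq D\boldsymbol I$. The chain rule, the Gaussian entropy bound and (2) give
$$
\Lambda(E)\le\frac2n\big[I(\boldsymbol x;\tilde{\boldsymbol x})+I(\boldsymbol x;\boldsymbol y\mid\tilde{\boldsymbol x},\boldsymbol A)\big]\le\tilde f(s)-sD+\delta\log(1+\lambda D).
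$$
By the choice of $s$, the last expression is largest at $D=v$. Consequently,
$$
\Lambda(E)-\Lambda(v)\le\delta\log(1+\lambda v)+\tilde f(s)-f(s).\tag{11}
$$

We now use (6) twice. First, $\omega=\lambda\,\mathrm{mmse}(s)$ satisfies $\omega\le1+(1+Z)\chi(\omega)$. Thus $\omega\le Z'$, where $Z'$ depends only on $Z$. Second, (6) at SNR $2\delta\lambda$ and the bound $\chi(z)\le z$ give $\mathrm{mmse}(2\delta\lambda)\le2E$.

Take $K=2(1+Z)$, so that $Ks\ge2\delta\lambda$. Since $s\le\delta\lambda$, Lemma 3 yields
$$
\tilde f(s)-f(s)\le\delta(\varepsilon Z'+2c_0\lambda E).
$$
Choose $\varepsilon$ with $\varepsilon Z'\le(r-1)\log(1+1/Z)$ and substitute into (11). ∎

### B. The Critical Margin

**Theorem 5.** *For every fixed block length $B$, the constant $C_B(\Gamma)$ is finite if and only if $\Gamma>1$. In that case,*
$$
C_B(\Gamma)\ge\frac1{1-\Gamma^{-1/2}}.\tag{12}
$$

*Proof.* Let $\Gamma>1$. Take any $(\delta,\lambda)$-system with base level $\sigma_0^2$ and MSE $E$. We choose a Gaussian system with $\delta'^2\lambda'=\Gamma\delta^2\lambda$ and bound its largest minimiser $v$.

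If $\lambda E\le4$, take $\delta'=\sqrt\Gamma\,\delta$ and $\lambda'=\lambda$. Inequality (4) and Lemma 4 with $r=\Gamma^{1/4}$ give
$$
\log(1+\lambda v)\le c_2\lambda E,\qquad c_2=\frac{c_1+\sqrt\Gamma}{\sqrt\Gamma-\Gamma^{1/4}} .
$$
By convexity of the exponential, $v\le E(e^{4c_2}-1)/4$.

If $z=\lambda E>4$, take $\delta'=\delta\sqrt{\Gamma z}$ and $\lambda'=1/E$. We may assume that $q=v/E\ge1$. Inequalities (4) and (5) give
$$
\log\frac{1+q}2\le\frac{1+\log z+\log q}{\sqrt z}\le\frac{1+\log4+\log q}2,
$$
so $q\le16e$. Taking the infimum over systems proves that $C_B(\Gamma)<\infty$.

For (12), we use the all-or-nothing behaviour of very sparse signals [15]. Let the entries be i.i.d., equal to $\pm\mu$ with probability $\epsilon/2$ each and to zero otherwise. Take $\mu^2=2\log(1/\epsilon)$ and let $\epsilon\to0$. Blocks of any length are isotropic under signed permutations.

Twice the entropy of one entry is $(1+o(1))\sigma_x^2$, so $f(s)\le\sigma_x^2\min\{s,1+o(1)\}$. When an entry equals $\mu$, its posterior odds against zero at SNR $s$ are
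$$
\frac{\epsilon}{2(1-\epsilon)}\,e^{s\mu^2/2+\sqrt s\mu W}.
$$
These tend to zero in probability for fixed $s<1$. Hence $\mathrm{mmse}(s)\sim\sigma_x^2$ for $s<1$, and $f(1)\sim\sigma_x^2$. It follows that $\Lambda(u\sigma_x^2)=\sigma_x^2(1-u+o(1))$ uniformly in $u\in[0,1]$.

For a Gaussian system, put $p=\delta\log(1+\lambda\sigma_x^2)/\sigma_x^2$. Concavity of the logarithm gives
$$
\Psi(u\sigma_x^2)/\sigma_x^2\ge1-u+pu-o(1),
$$
with equality up to $o(1)$ at $u=0$ and $u=1$. The minimising $u$ therefore tends to one uniformly over $p\le\alpha$, for any fixed $\alpha<1$. It tends to zero for fixed $p>1$.

Choose $\sigma_0$ such that $\kappa\sqrt\Gamma/\sigma_0=\alpha\sigma_x$. By (3), every Gaussian system with base level $\sigma_0^2/\Gamma$ has $p\le\alpha$. Proposition 1 gives $\mathrm{Err}^\dagger(\sigma_0^2/\Gamma)\sim\sigma_x^2$.

At base level $\sigma_0^2$, take $\lambda=z_0/\sigma_x^2$ and a rational $\beta\in(0,\alpha/\sqrt\Gamma)$. Spend all the energy on Gaussian measurements of the first $\beta n$ entries. For those entries, this is equivalent to a Gaussian $(\delta/\beta,\lambda)$-system with $p=\alpha/(\beta\sqrt\Gamma)>1$. Hence
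$$
\mathrm{Err}^*(\sigma_0^2)\le(1-\beta+o(1))\sigma_x^2 .
$$
Letting $\alpha\to1$ and $\beta\to\Gamma^{-1/2}$ proves (12). This bound diverges as $\Gamma\downarrow1$, so monotonicity gives $C_B(\Gamma)=\infty$ for $\Gamma\le1$. ∎

Since the constant does not depend on the source, matrix design cannot move an energy threshold for recovery. More precisely, consider any sequence of i.i.d. sources, base levels and error scales $D_k$. If some matrices achieve MSE $o(D_k)$, then Gaussian matrices do so with any fixed margin $\Gamma>1$.

## V. Analysis for Unrestricted Block Length

For long blocks, the gap between $\chi(z)$ and $\log(1+z)$ cannot be removed, and it determines the critical margin. Define
$$
\Gamma^\dagger=\frac4{e\kappa^2}=\frac{4(e^\rho-1)}{e\rho^2}=2.272\ldots
$$

**Theorem 6.** *(i) If $\Gamma>\Gamma^\dagger$, then for every $B$,*
$$
C_B(\Gamma)\le\frac{e^\rho-1}{e^{\rho(1-\sqrt{\Gamma^\dagger/\Gamma})}-1}.\tag{13}
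$$
*(ii) If $\Gamma<\Gamma^\dagger$, there are $\sigma_0,c>0$ and a sequence of sources of growing block length along which $\mathrm{Err}^*(\sigma_0^2)\to0$, while every system with exchangeable columns and base level $\sigma_0^2/\Gamma$ has MSE at least $c$. In particular, $\sup_BC_B(\Gamma)=\infty$.*

Part (ii) covers matrices with i.i.d. entries, uniformly random orthogonal projections, and any matrix whose columns are uniformly permuted.

*Proof of (i).* Let $\mu_0=z_0/e$, so that $\sqrt{\Gamma^\dagger/\mu_0}=2/\rho$. We first show that
$$
\chi(z)\le\frac2\rho\log(1+\mu_0z),\qquad z\ge0.\tag{14}
$$
The convex function $\tau\mapsto(2/\rho)\log(1+\mu_0e^\tau)-1-\tau$ and its derivative both vanish at $\tau=1$. This proves (14) for $z\ge1$. Concavity of the right-hand side extends it to $[0,1]$.

Let $C$ be the right-hand side of (13), and let $\eta=\sqrt{\Gamma^\dagger/\Gamma}$. Given a $(\delta,\lambda)$-system with MSE $E$, choose
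$$
\mu=\min\Big\{\mu_0,\frac{z_0}{C\lambda E}\Big\},\qquad\lambda'=\mu\lambda,\qquad\delta'=\delta\sqrt{\Gamma/\mu}.
$$
Then $\delta'^2\lambda'=\Gamma\delta^2\lambda$. Suppose that the largest minimiser of this Gaussian system satisfies $v>CE$. We claim that
$$
\delta\chi(\lambda v)\le\eta\,\delta'\log(1+\lambda'v).
$$
If $\mu=\mu_0$, this is (14). Otherwise $z_0<\lambda'v<\mu_0\lambda v$, and the claim follows from (14) because $\log(1+z)/\sqrt z$ decreases beyond $z_0$. Combining the claim with (4) and (5) gives
$$
(1+\lambda'v)^{1-\eta}\le1+\lambda'E.\tag{15}
$$
By concavity and the definition of $C$, we have $(1+z)^{1-\eta}\ge1+z/C$ on $[0,z_0]$. Apply this at $z=C\lambda'E\le z_0$. Since $\lambda'v>z$, it contradicts (15). Thus $v\le CE$. ∎

*Proof of (ii).* Since $\kappa\sqrt{e\Gamma}<2$, we can fix $s_1>s_0>0$ and an integer $b\ge2$ such that
$$
\Delta:=2-\frac e{s_0}-\kappa\sqrt{\frac{e\Gamma s_1b}{s_0(b-1)}}>0 .
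$$
Set $\sigma_0^2=b/s_1$.

*The source.* Let $L=2^k\to\infty$. By the coding theorem for the Gaussian channel [16], there are codes $\mathcal C$ on the sphere of radius $\sqrt L$ in $\mathbb R^L$ with $\frac2L\log|\mathcal C|\to\log(1+s_0)$ and vanishing error probability at SNR $s_0$.

Index coordinates by $t\in\mathbb F_2^k$, and consider the group of $2L^2$ maps
$$
x(t)\mapsto\pm(-1)^{\langle p,t\rangle}x(t+q),\qquad p,q\in\mathbb F_2^k .
$$
A matrix commuting with the sign changes is diagonal. If it also commutes with the shifts, it is scalar. The group therefore has no nontrivial invariant subspace.

Obtain $V$ by applying a uniform group element to a uniform codeword. Let $X\in\mathbb R^{bL}$ have $b$ slots of length $L$, with $V$ in a uniformly chosen slot and zero elsewhere. This source is isotropic under slot permutations and separate group actions in the slots.

For every $s\ge s_0$,
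$$
\frac2LI(V;\sqrt sV+W)\to\log(1+s_0).
$$
The lower bound follows from Fano's inequality after conditioning on the group element. The upper bound holds because $V$ takes at most $2L^2|\mathcal C|$ values. By concavity, the MMSE per entry of $V$ tends to zero for every $s>s_0$. Conditioning on the slot also gives, for large $L$,
$$
f(s_0)\ge b^{-1}\log s_0.\tag{16}
$$

*A tailored matrix.* Fix distinct $\alpha_1,\ldots,\alpha_b\in(\sqrt{s_0/s_1},1)$. Take $n=bL$ and $\boldsymbol A=[\alpha_1\boldsymbol I,\ldots,\alpha_b\boldsymbol I]$, so that $\delta=1/b$ and $\sigma_w^2=1/s_1$. If slot $j$ is active, then $\|\boldsymbol y\|^2/L\to\alpha_j^2+1/s_1$ in probability. This identifies the slot with probability tending to one. The vector $V$ is observed at SNR $\alpha_j^2s_1>s_0$, and the error per entry is bounded when the slot is misidentified. Hence $\mathrm{Err}^*(\sigma_0^2)\to0$.

*Exchangeable columns.* Take any such system, of any dimension $n$, with $\delta^2\lambda=\Gamma s_1/b$. Let $S$ be the set of the $N=n/b\ge L$ active coordinates. Given $S$, these coordinates have identity covariance, so
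$$
2I(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)\le\frac{2N}L\log b+\mathbb E\log\det(\boldsymbol I+\boldsymbol G_S),
$$
where $\boldsymbol G_S$ is the principal submatrix. By exchangeability, $S$ may be replaced in the last term by a uniform $N$-element subset.

For any $t>0$, a fixed set $T$ of size $j\le N$ is contained in this subset with probability
$$
\frac{N!}{(N-j)!}\,\frac{(n-j)!}{n!}\le N!\,e^t\,t^{-N}\Big(\frac t{n-N}\Big)^j .
$$
Here we used $t^{N-j}/(N-j)!\le e^t$. Expanding the determinant into its non-negative principal minors gives
$$
\mathbb E_S\det(\boldsymbol I+\boldsymbol G_S)\le N!\,e^t\,t^{-N}\det\Big(\boldsymbol I+\frac t{n-N}\boldsymbol G\Big).
$$
Take $t=Ne/s_0$. Jensen's inequality, Stirling's formula, (2) and (3) yield
$$
\frac2NI(\boldsymbol x;\boldsymbol y\mid\boldsymbol A)\le\log s_0-\Delta+o(1),
$$
uniformly over the systems as $L\to\infty$. By (5) and (16), the left-hand side is at least $\log s_0-bs_0E$. Therefore $E\ge\Delta/(2bs_0)$ for large $L$. ∎

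Together, (12) and (13) show that $C_B(\Gamma)-1$ has exact order $\Gamma^{-1/2}$ as $\Gamma\to\infty$, uniformly in $B$.

## VI. Bounds on the Number of Measurements

### A. Gaussian Matrices

The bound of two measurements per entry, obtained in [1] for three distributions under AMP, holds for every source under MMSE estimation.

**Proposition 7.** *For any source and base level, the asymptotic MSE of the Gaussian system with $\delta=2$ is no larger than that with any $\delta>2$.*

*Proof.* Write $\Psi_\delta$ for the potential at base level $\sigma_0^2$. Its concave term has derivative $s_\delta(v)=(\delta\sigma_0^2+v/\delta)^{-1}$. Replacing that term by its tangent shows that a minimiser $v$ also minimises $v'\mapsto\Lambda(v')+s_\delta(v)v'$. Hence
$$
v=\mathrm{mmse}(s_\delta(v))<1/s_\delta(v).
$$
For $\delta\ge2$, this gives $v<\delta^2\sigma_0^2/(\delta-1)\le2\delta\sigma_0^2$.

Now fix $\delta>2$. All minimisers of $\Psi_2$ and $\Psi_\delta$ lie in $(0,2\delta\sigma_0^2)$. On this interval $s_2>s_\delta$, so $\Psi_2-\Psi_\delta$ is strictly increasing. Every minimiser of $\Psi_2$ is therefore at most every minimiser of $\Psi_\delta$. Apply Proposition 1. ∎

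### B. A Capped Sampling Rate

In Sections IV and V, the Gaussian system chooses its own number of measurements. The following example, based on the idea of real interference alignment [17], shows that this freedom is needed.

**Proposition 8.** *For every integer $K\ge2$, there are a scalar source and a system with $\delta=1/K$ and MSE at most $1/K$ with the following property. Every Gaussian system with $\delta'\le1/2$ and $K$ times smaller noise variance has asymptotic MSE at least $10^{-4}$.*

*Proof.* Let $T$ be uniform on $[0,1)$ and let $M$ be a large integer. Up to a known centring shift, set
$$
X=\frac{\lfloor MT\rfloor+K^{-K}\lfloor KT\rfloor}M .
$$
Use $n=K$ and one row proportional to $(1,K,\ldots,K^{K-1})$. The fractional part of $M\sum_{i=0}^{K-1}K^iX_i$ has the numbers $\lfloor KT_i\rfloor$ as its base-$K$ digits. With $\sigma_w^2=c_K/M^2$ and $c_K$ small, rounding recovers them with probability at least $1-K^{-2}$. The MSE is then at most $1/K$ for large $M$.

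Since $|X-T|\le1/M$, the Gaussian entropy bound applied to $T$ gives $f(s)\ge\log(s/(4\pi e))$ for $s\le M^2$. Any minimiser $v$ of the Gaussian potential satisfies $v\le1$ and $\Psi(v)\le\Psi(1)$. Using $\delta'\lambda'=KM^2/c_K$, we obtain
$$
\log\frac{\min\{1/v,M^2\}}{4\pi e^2}\le\Lambda(v)\le\delta'\log\frac{1+\lambda'}{1+\lambda'v}\le\min\Big\{\frac12\log\frac1v,\ \log M+O_K(1)\Big\}.
$$
For large $M$, this forces $v\ge(4\pi e^2)^{-2}>10^{-4}$. ∎

### C. A Noise Floor

The Gaussian systems constructed for the upper bounds in Theorems 5 and 6 always have $\delta'\ge\delta$. Those bounds therefore remain valid for any noise law in which $\sigma_w^2(\delta)/\delta$ is non-increasing. This includes sampling noise plus a constant Gaussian noise floor.

## VII. Conclusions

Under quadratically decreasing SNR, optimising the number of Gaussian measurements is within universal constants of optimising the whole matrix, for the sources of Section II. The critical energy margin is $0$ dB for fixed block length and $3.56$ dB for unrestricted block length.

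We have not determined the exact value of $C_B(\Gamma)$, nor whether a bound uniform in $B$ holds at $\Gamma=\Gamma^\dagger$. The upper constant obtained in Theorem 5 is very large near $\Gamma=1$. The results concern MMSE estimation and do not assert that AMP attains the same error.

## Appendix: Proof of Proposition 1

After rescaling, the measurements are $y_j=\boldsymbol a_j^T\boldsymbol x+w_j$, with $\boldsymbol a_j\sim\mathcal N(\boldsymbol 0,\lambda\boldsymbol I/n)$ and $w_j\sim\mathcal N(0,1)$. Add the observation $\boldsymbol u_s=s\boldsymbol x+\boldsymbol b_s$, where $\boldsymbol b$ is an independent Brownian motion.

Let $\mathcal F_{j,s}$ contain the first $j$ rows and measurements, and the path of $\boldsymbol u$ up to time $s$. Let $\hat{\boldsymbol x}_{j,s}$ and $\boldsymbol\Sigma_{j,s}$ be the posterior mean and covariance. Indices are omitted when clear. Define
$$
Q_{j,s}=\frac{\|\boldsymbol x-\hat{\boldsymbol x}\|^2}n,\qquad M_j(s)=\mathbb EQ_{j,s},\qquad\theta_j(s)=\frac{\mathbb E\|\boldsymbol\Sigma\|_F}n,
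$$
$$
F_j(s)=\frac2nI(\boldsymbol x;\mathcal F_{j,s}),\qquad D_j(s)=n[F_{j+1}(s)-F_j(s)].
$$
The fourth moment assumption gives $\mathbb EQ_{j,s}^2=O(1)$. By Section III-A,
$$
F_0=f,\qquad F_j'=M_j,\qquad\int_0^\infty\theta_j(s)^2ds\le\sigma_x^2/n .\tag{17}
$$
Write $H(v)=\log(1+\lambda v)$. Throughout, $j\le\delta n$, and constants may depend on the source, $\delta$ and $\lambda$.

### A. One Additional Measurement

We show that
$$
\mathbb EH(Q_{j,s})-O(\theta_j(s)^{1/8})\le D_j(s)\le H(M_j(s)).\tag{18}
$$
Let $\zeta=\boldsymbol a^T(\boldsymbol x-\hat{\boldsymbol x})+w$ be the next measurement after centring. With $\mathsf h$ denoting differential entropy,
$$
D_j=2\mathsf h(\zeta\mid\mathcal F,\boldsymbol a)-\log(2\pi e).
$$
The upper bound follows from $\mathbb E\zeta^2=1+\lambda M_j$. Conditioning on $\boldsymbol x$ gives $2\mathsf h(\zeta\mid\mathcal F)-\log(2\pi e)\ge\mathbb EH(Q)$. It remains to compare the two conditional entropies.

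Let $p_{\boldsymbol a}$ and $\bar p$ be the densities of $\zeta$ given $(\mathcal F,\boldsymbol a)$ and given $\mathcal F$. Both are bounded by one. For jointly Gaussian $N_1,N_2$ and a $1$-Lipschitz function $\phi$, Gaussian interpolation gives
$$
|\operatorname{Cov}(\phi(N_1),\phi(N_2))|\le|\operatorname{Cov}(N_1,N_2)|.
$$
Apply this to a shifted Gaussian density and $N_i=\boldsymbol a^T\boldsymbol\xi_i$, conditionally on two independent centred posterior samples $\boldsymbol\xi_1,\boldsymbol\xi_2$. We obtain
$$
\mathbb E(p_{\boldsymbol a}(t)-\bar p(t))^2\le\frac\lambda n\mathbb E|\boldsymbol\xi_1^T\boldsymbol\xi_2|\le\lambda\theta_j .
$$
Thus $d(t)=\mathbb E|p_{\boldsymbol a}(t)-\bar p(t)|$ is at most $\sqrt{\lambda\theta_j}$. Also $\int(1+t^2)d(t)\,dt=O(1)$, so $\int d^{1/2}=O(1)$ by Cauchy–Schwarz. The function $-p\log p$ is Hölder continuous of order $3/4$ on $[0,1]$. The entropies therefore differ by $O(\int d^{3/4})=O(\theta_j^{1/8})$, which proves (18).

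### B. Concentration

Let $\boldsymbol A$ and $\boldsymbol y$ contain the first $j$ rescaled rows and measurements. For $s$ in a bounded interval, consider
$$
\ell_s=\log\int\exp\Big(\boldsymbol y^T\boldsymbol A\boldsymbol x'-\tfrac12\|\boldsymbol A\boldsymbol x'\|^2+\boldsymbol u_s^T\boldsymbol x'-\tfrac s2\|\boldsymbol x'\|^2\Big)P^{\otimes n/B}(d\boldsymbol x')
$$
as a function of the independent variables $(\boldsymbol x,\boldsymbol A,\boldsymbol w,\boldsymbol b_s)$. We use two facts: the operator norm of $\boldsymbol A$ has bounded moments, and a posterior sample $\boldsymbol x'$ has the same joint law with the observations as $\boldsymbol x$.

The gradients in $\boldsymbol w$ and $\boldsymbol b_s$ are $\boldsymbol A\hat{\boldsymbol x}$ and $\hat{\boldsymbol x}$, with second moments $O(n)$. The gradient in $\boldsymbol A$ is the posterior average over $\boldsymbol x'$ of $\boldsymbol y\boldsymbol x'^T+\boldsymbol A\boldsymbol x'(\boldsymbol x-\boldsymbol x')^T$, with second moment $O(n^2)$. The entries of $\boldsymbol A$ have variance $\lambda/n$. By the Gaussian Poincaré inequality, these three variables contribute $O(n)$ to $\operatorname{Var}\ell_s$.

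The function $\ell_s$ is convex in $\boldsymbol x$. Its gradient $(\boldsymbol A^T\boldsymbol A+s\boldsymbol I)\hat{\boldsymbol x}$ has fourth moment $O(n^2)$. With independent copies $X_i'$ of the blocks, the one-sided Efron–Stein inequality bounds the remaining contribution by
$$
\mathbb E\big[\|\nabla_{\boldsymbol x}\ell_s\|^2\max_i\|X_i-X_i'\|^2\big]=O(n^{3/2}).
$$
Hence $\operatorname{Var}\ell_s=o(n^2)$. Itô's formula gives
$$
d\ell_s=\hat{\boldsymbol x}^Td\boldsymbol b_s+\tfrac12(\|\boldsymbol x\|^2-nQ_{j,s})\,ds .
$$
For fixed $h>0$, the variance of $h^{-1}\int_s^{s+h}Q_{j,r}\,dr$ therefore tends to zero uniformly. For $r\in[s,s+h]$, orthogonality of conditional expectations gives
$$
\mathbb E|Q_{j,r}-Q_{j,s}|\le2\sigma_x\sqrt{M_j(s)-M_j(s+h)} .
$$
The quantity under the root has integral over $s$ at most $h\sigma_x^2$. Let $n\to\infty$ and then $h\to0$. Together with (17) and (18), this shows that for every fixed $K$,
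$$
\max_{j\le\delta n}\int_0^K\big[\theta_j+\mathbb E|Q_{j,s}-M_j|+|D_j-H(M_j)|\big]\,ds\to0.\tag{19}
$$

### C. Mutual Information

For $0<t\le\delta$, $s\ge0$ and $m=\lfloor tn\rfloor$, we prove that
$$
F_m(s)\to\Phi(t,s):=\min_{v\ge0}\,[\Lambda(v)+sv+tH(v)].\tag{20}
$$
Starting from $s_m\in[s,s+h]$, define backwards $s_j=s_{j+1}+H'(v_j)/n$. We take either a constant $v_j=v$ or $v_j=\bar M_j:=M_j(s_{j+1})$. Then
$$
F_{j+1}(s_{j+1})-F_j(s_j)=\frac1n\big[H(\bar M_j)-H'(v_j)\bar M_j+\varepsilon_j\big],
$$
where
$$
|\varepsilon_j|\le|D_j(s_{j+1})-H(\bar M_j)|+\lambda\big[M_j(s_{j+1})-M_j(s_{j+1}+\lambda/n)\big].
$$
For both choices, the map $s_m\mapsto s_{j+1}$ is increasing and does not decrease distances, since $H'(M_j(\cdot))$ is non-decreasing. Integrating over $s_m$ and using (19), we can choose $s_m$ such that $n^{-1}\sum_j|\varepsilon_j|\to0$.

For the constant choice, concavity gives $H(\bar M_j)-H'(v)\bar M_j\le H(v)-H'(v)v$. Also $f(s_0)\le\Lambda(v)+s_0v$. Summing yields
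$$
F_m(s_m)\le\Lambda(v)+s_mv+tH(v)+o(1).
$$
For the second choice, put $v=\mathrm{mmse}(s_0)$. Then $f(s_0)=\Lambda(v)+s_0v$, and concavity gives $H(v_j)-H'(v_j)v_j\ge H(v)-H'(v_j)v$. Summing yields
$$
F_m(s_m)\ge\Lambda(v)+s_mv+tH(v)-o(1)\ge\Phi(t,s)-o(1).
$$
Since $F_m$ is $\sigma_x^2$-Lipschitz, letting $h\to0$ proves (20).

### D. Mean Squared Error

The function $\Phi$ is concave. Each minimiser $v$ in (20) provides the supergradient $(H(v),v)$. Minimisers lie in $[0,\sigma_x^2]$, and limits of minimisers are minimisers by lower semicontinuity.

Let $v_-(t)$ be the smallest minimiser at $(t,0)$. From $M_m(h)\ge[F_m(2h)-F_m(h)]/h$ and (20),
$$
\liminf_{h\to0}\liminf_{n\to\infty}M_{\lfloor tn\rfloor}(h)\ge v_-(t).\tag{21}
$$
Since $M_m(0)\ge M_m(h)$, this proves the lower bound in Proposition 1.

For the upper bound, take $t<\delta$ at which $\Phi(\cdot,0)$ is differentiable. Its minimiser $v$ is unique, and the derivative is $H(v)$. Below, $o(1)$ refers to $n\to\infty$ followed by $h\to0$.

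Choose $j\in[(t-h)n,tn]$ with $M_j(0)-M_{j+1}(0)=O(1/(hn))$. Using the next measurement, form the estimator
$$
\hat{\boldsymbol x}+\beta\zeta\boldsymbol\Sigma\boldsymbol a,\qquad\beta=(1+3\lambda\operatorname{tr}\boldsymbol\Sigma/n)^{-1}.
$$
The Gaussian fourth moment formula and Cauchy–Schwarz give
$$
M_j(0)-M_{j+1}(0)\ge\frac\lambda{n^2}\mathbb E[\beta\|\boldsymbol\Sigma\|_F^2]\ge\frac{\lambda\theta_j(0)^2}{1+3\lambda\sigma_x^2}.
$$
Thus $\theta_j(0)\to0$. The increments $D_i(0)$ are non-increasing in $i$, because conditioning reduces entropy. Compare $D_j(0)$ with their average over $[(t-2h)n,(t-h)n]$. By (18) and (20),
$$
\mathbb EH(Q_{j,0})\le H(v)+o(1).\tag{22}
$$

By (19), choose $s\in[0,h]$ with $\theta_j(s)+\mathbb E|Q_{j,s}-M_j(s)|\to0$. By (21), $M_j(s)\ge v-o(1)$. Moreover,
$$
Q_{j,0}\ge Q_{j,s}+\frac2n(\boldsymbol x-\hat{\boldsymbol x}_{j,s})^T(\hat{\boldsymbol x}_{j,s}-\hat{\boldsymbol x}_{j,0}).
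$$
Conditioning on $\mathcal F_{j,s}$ bounds the expected absolute value of the last term by $2\sigma_x\sqrt{\theta_j(s)}$. Hence $\mathbb E(v-Q_{j,0})_+=o(1)$.

Together with (22), this gives $\mathbb E|H(Q_{j,0})-H(v)|=o(1)$. Since $Q_{j,0}$ is bounded in $L^2$, we conclude that
$$
M_{\lfloor\delta n\rfloor}(0)\le M_j(0)=v+o(1).
$$
Finally, let $t\uparrow\delta$ through points of differentiability. Every limit of the corresponding $v$ minimises $\Psi$, which proves the upper bound. ∎
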